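# Sample-Free Estimation for Trained Neural Networks Beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a deterministic algorithm that computes the expected output, loss or gradient of a *trained* wide network over Gaussian inputs faster than sampling. Wu et al. (2026) obtained root mean squared error $O(\varepsilon)$ in time $O(n/\varepsilon^2)$ for untrained networks of width $n$ with polynomial activations, and left trained networks open. We resolve the problem for smooth activations, any fixed depth and any fixed number of training steps. For inverse-polynomial $\varepsilon$ and every $\nu>0$ our running time is $O(n^{c_\nu}\varepsilon^{-4/3-\nu})$, where $c_\nu$ depends only on $\nu$. This holds even when each step changes a weight matrix by a constant fraction of its Frobenius norm. For SGD or Adam in the maximal update parameterization, the exponent $4/3$ improves to $2/3$. The algorithm reads only the final weights and biases. Its guarantee also holds for networks trained on its own gradient estimates. Maximal update training and teacher–student distillation serve as running examples.

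## 1 Introduction

The expected loss of a neural network is almost always estimated by sampling. At width $n$, accuracy $\varepsilon$ then costs $\Theta(n^2/\varepsilon^2)$ operations. When the input distribution is known, one may instead try to compute the expectation from the weights [3]. Wu et al. [15] proved that this can be faster. For fixed depth, polynomial activations and independent Gaussian weights, their cumulant propagation algorithm has mean squared error $O(n^{-K})$ and cost $O(n^K)$ for each $K\ge3$.

As those authors point out, their guarantees do not extend to partially trained networks. This matters for their intended application, which is to train on the estimates. The obstacle is that a gradient step couples all layers, so that terms which vanish at initialization can become as large as the leading term (Section 4.1). It is therefore unclear whether sampling can be matched after training, or whether the estimator must be told how the network was trained.

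We show that sampling can be beaten in the exponent of $\varepsilon$, with no knowledge of the training run:

1. **Path model of trained weights.** We construct an algebra of random matrices that is preserved by gradient steps (Theorem 2). Graph sums over this algebra are controlled by a combinatorial quantity that we call the defect (Theorem 3).
2. **Sample-free estimator.** For all networks in this model we obtain mean squared error $O(n^{-K})$ in time $O(n^{(2/3+o(1))K})$, where $o(1)$ refers to $K\to\infty$. After maximal update training the time is $O(n^{(1/3+o(1))K})$ (Theorem 6, Corollary 7).
3. **Sample-free training.** The estimated gradients lie in the same algebra, so they remain accurate along the trajectory that they generate (Theorem 8).

The number of steps is arbitrary but independent of $n$. The activations must be smooth, which includes tanh, GELU, SiLU, softplus and polynomials but excludes ReLU. The results are asymptotic in $n$, and the constants are large.

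### 1.1 Notation

$\mathcal S$ is the class of smooth functions of finitely many real variables whose derivatives of every order, including zero, are polynomially bounded. $Z$ is a standard Gaussian variable. The operators $\mathbb E_x$, $\operatorname{Var}_x$ and $\operatorname{Cov}_x$ integrate only the test input $x\sim N(0,I_n)$. The norms $\|\cdot\|_p$ integrate all randomness.

We write $Y=O_*(r_n)$ if $\|Y\|_p\le C_pr_n$ for every finite $p$, uniformly in $n$ and in all neuron indices. For an array this is meant entrywise.

Graphs may have parallel edges, and two parallel edges form a cycle. A *cactus* is a graph, not necessarily connected, in which each edge lies on at most one cycle. The *cycle rank* is the least number of edges whose deletion leaves a forest. Treewidth, pathwidth and cutwidth are denoted $\mathrm{tw}\le\mathrm{pw}\le\mathrm{cw}$.

## 2 Setting and Assumptions

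The network has layers $0,\dots,L$, with pairwise disjoint neuron sets $I_0,\dots,I_L$ of size $n$:

$$
z^0=x,\qquad h^k=\sigma_k(z^k),\qquad z^\ell=b^\ell+\sum_{k<\ell}W^{\ell k}h^k. \tag{1}
$$

Here $\sigma_0$ is the identity. Absent connections are zero, so any acyclic arrangement of layers is allowed. We write $z_i$ for the pre-activation of neuron $i$.

Fix a loss $\sum_{i\in I_L}\phi(z_i,y_i)$ with $\phi\in\mathcal S$, and let $\delta^\ell$ be its gradient with respect to $z^\ell$. At step $t$ the connection $W=W^{\ell k}$ has a data gradient and a centered population gradient:

$$
A_t=\mathbb E_{(x,y)\sim P_t}\big[\delta^\ell (h^k)^\top\big],\qquad C_t=\operatorname{Cov}_x(\delta^\ell,h^k)\quad(\text{with }y=0).
$$

The update may use both:

$$
W_{t+1}=\alpha_tW_t-\tfrac1n\Phi_t(A_0,\dots,A_t)-\sum_{t'\le t}\eta_{tt'}C_{t'}+\tau_tG_t. \tag{2}
$$

The function $\Phi_t\in\mathcal S$ acts entrywise, and $G_t$ is a fresh matrix of independent $N(0,1/n)$ entries. The constants and the functions $\Phi_t$ may vary between connections but not with $n$. Biases are updated by an entrywise $\mathcal S$-function of their current value and the averages of $\delta^\ell$ so far. Any $C_t$ may be replaced by the empirical covariance of a fresh batch of at least $n^2$ Gaussian inputs. We assume:

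1. **Smooth activations:** $\sigma_k\in\mathcal S$ for all $k$.
2. **Gaussian initialization:** each $W^{\ell k}$ starts as $cG+F/n$, where $c$ is a constant and $G$ is its own matrix of independent $N(0,1/n)$ entries. The arrays $F$ and the initial biases are $O_*(1)$.
3. **Bounded data moments:** the coordinates of $(x,y)\sim P_t$ are $O_*(1)$. Otherwise $P_t$ is arbitrary. It may be a random minibatch of any size, and data may be reused.
4. **Independence:** the data, the arrays $F$ and the initial biases are jointly independent of the Gaussian matrices.
5. **Fixed horizon:** the depth $L$ and the number of steps do not depend on $n$.

Two examples recur below.

1. **Maximal update training** [16, 17]. Take $\eta_{tt'}=0$. A scalar readout $a^\top h/n$ is represented by the matrix $\mathbf 1a^\top/n$. Linear $\Phi_t$ gives SGD with momentum. Adam is also covered, with a fixed positive stabilizer under the square root.
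2. **Distillation** [15]. Place a student $f$ and a frozen random teacher $f^*$ side by side, and let $z^L=f-f^*$. With tanh activations and no biases we have $\mathbb E_xh^k=0$. Hence $W_{t+1}=W_t-\eta C_t$ is plain gradient descent on $\frac12\mathbb E_x|f-f^*|^2$. For the student's last matrix $W$, whose input $h$ has covariance $\Sigma$, independence gives
$$\mathbb E\|C_0\|_F^2\ge\mathbb E\|W\Sigma\|_F^2\ge c^2n(\mathbb Eh_1^2)^2 .$$
This has the same order as $\mathbb E\|W\|_F^2=c^2n$, so the trained weights are not a small perturbation of the initial ones.

The quantities to be estimated are described by diagrams.

**Definition 1 (Diagram).** A diagram $\Gamma$ is a fixed graph with $\rho\in\{1,2\}$ root vertices, possibly equal, that meet every component. Each vertex $v$ has a layer, a function $\psi_v\in\mathcal S$ and a vector $c_v$ that does not depend on $x$. Each edge joins two different layers and carries the weight matrix between them. A *labeling* $\mathbf i$ assigns to each vertex a neuron of its layer. Given the root labels, put

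$$
\hom(\Gamma)=\sum_{\mathbf i}\ \prod_eW_{\mathbf i(e)}\ \prod_vc_v(\mathbf i_v)\ \mathbb E_x\prod_v\psi_v(z_{\mathbf i_v}).
$$

The same sum over injective labelings is $\operatorname{inj}(\Gamma)$. For a partition $\pi$ whose blocks lie within layers, $\Gamma/\pi$ merges each block and multiplies its functions and its vectors.

A *target* is a diagram with all $c_v=1$. A single vertex gives $\mathbb E_x\psi(z_i)$, which covers the expected output and the expected loss of each output neuron. Paths ascending to layer $L$ give $\mathbb E_x\delta_i$. Adding an isolated second root gives the gradient $\mathbb E_x[\delta_ih_j]$.

We count real arithmetic operations. Evaluating a fixed scalar function, or one of its Hermite coefficients (3), counts as one operation. Only $O(n)$ such evaluations occur.

### 2.1 Related Work - Cumulants, Diagrams and Training

Cumulant propagation was proposed in [3] and analyzed for random networks in [15], which is the closest work to ours. We take two ideas from [15]. Each neuron is expanded about an estimate of its own mean and variance, and repeated neuron indices are merged before the expansion. Shilton et al. [14] compose centered Hermite expansions through an acyclic network by rewriting them as monomials and substituting the preceding layer. Our elimination step is a truncated form of that substitution.

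Tensor programs describe the infinite-width limit of a fixed number of training steps [16, 17]. Such a limit does not determine the expectation for a particular finite network to accuracy $n^{-K/2}$. Moment bounds on derivatives with respect to individual matrix entries, which we use as the definition of tameness, appear in the universality proof of Golikov and Yang [8].

Counting labeled graphs is a standard method for iterative algorithms on random matrices [1, 9]. The role of injective sums, doubled trees and cacti at leading order is familiar from traffic probability [11, 4]. We need a bound at every order, with coefficients that depend on the matrices themselves.

Our remainder estimate iterates Gaussian Stein kernels, as in [2, 12]. The passage from injective sums to unrestricted sums of small treewidth follows the viewpoint of [5].

## 3 Hermite Representation of Neuron Functions

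A *center* is a pair $(\xi,s)$ with $s>0$. Let $H_k(\zeta;s)=\mathbb E(\zeta+\mathrm i\sqrt sZ)^k$ be the Hermite polynomials of variance $s$. For $\psi\in\mathcal S$ define

$$
a_k=\mathbb E\,\psi^{(k)}(\xi+\sqrt sZ),\qquad \Pi_D\psi(z)=\sum_{k<D}\frac{a_k}{k!}H_k(z-\xi;s). \tag{3}
$$

We say that a function $r$ has *order* $D$ if $\mathbb E\,r^{(k)}(\sqrt sZ)=0$ for all $0\le k<D$. The *lowering operator* is

$$
\Lambda r(\zeta)=\int_0^1\mathbb E\,r'\big(t\zeta+\sqrt{(1-t^2)s}\,Z\big)\,dt .
$$

**Lemma 1.**

- (a) The remainder $\zeta\mapsto(\psi-\Pi_D\psi)(\xi+\zeta)$ has order $D$.
- (b) If $r\in\mathcal S$ has order $D\ge2$ and $g=\Lambda r$, then $r=\zeta g-sg'$. Both $g$ and $g'$ have order $D-2$.
- (c) The coefficients of $\Pi_D\psi$, and all their derivatives in $(\xi,s)$, are bounded by polynomials in $|\xi|+s$. A fixed sequence of applications of $\Lambda$ and $d/d\zeta$ to the remainder gives a function bounded by a polynomial in $|\zeta|+|\xi|+s$.

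These standard facts are verified in Appendix A. The bounds are uniform as $s\to0$, so we never need a lower bound on the variance of a neuron.

## 4 Path Model of Trained Weights

Let $\mathbf G$ collect the Gaussian matrices used in initialization and training. All other randomness, including test inputs, is independent of $\mathbf G$ and is called *auxiliary*.

**Definition 2 (Tame array).** An array is tame if it is smooth in $\mathbf G$ and, for every $r\ge0$, its partial derivatives of order $r$ in the entries of $\mathbf G$ are $O_*(1)$, uniformly over the choice of entries.

For each fixed $n$ we also require every derivative to be bounded by a polynomial in $\mathbf G$ times an auxiliary variable with all moments finite. This justifies integration by parts and differentiation under expectations. Every operation below preserves it.

An *atom* is a matrix of $\mathbf G$, the transpose of one, or the *flat* matrix between two layers, whose entries all equal $1/n$. Rows and columns are indexed by neurons, so each Gaussian variable belongs to exactly one pair of neurons.

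**Definition 3 (Path model).** A path matrix of length $q\ge1$ has the form

$$
M_{i_0i_q}=\sum_{i_1,\dots,i_{q-1}}F_{i_0i_1\dots i_q}\,B^1_{i_0i_1}\cdots B^q_{i_{q-1}i_q}, \tag{4}
$$

where $F$ is tame and $B^1,\dots,B^q$ are atoms. A path matrix of length zero is a tame diagonal matrix on one layer. The class $\mathfrak A$ consists of finite sums of path matrices, with the number of terms and their lengths independent of $n$.

A network, independent of the test input, is *admissible* if its weights lie in $\mathfrak A$ and its biases are tame. It is *short* if only paths of length one are needed.

**Theorem 2.** Under the assumptions of Section 2 the trained network is admissible. If all $\eta_{tt'}=0$, it is short.

The proof is in Appendix C. Its main point is that a Gaussian covariance is an average of products of Jacobians, and the chain rule writes each Jacobian as a sum of path matrices.

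### 4.1 Implication: A Bound on Graph Sums

With independent weights, an injective sum is small as soon as its underlying simple graph has a cycle. Training destroys this property. Take two linear layers $G_1,G_2$ and the loss $\frac12|z^2|^2$. One population step on the first layer gives $W=(I-\eta G_2^\top G_2)G_1$. The Marchenko–Pastur moments $1,2,5$ give

$$
\mathbb E\sum_{j\ne j',\,k}(G_2)_{ij}W_{jk}W_{j'k}(G_2)_{ij'}\ \longrightarrow\ (1-4\eta+5\eta^2)-(1-2\eta+2\eta^2)=3\eta^2-2\eta .
$$

Thus a four-cycle can be of order one. What remains costly after training is joining two different neurons by *three* edge-disjoint paths.

**Definition 4 (Defect).** The defect of a labeled rooted graph is the least number of edges whose deletion ensures both of the following:

- (i) No two differently labeled vertices are joined by three edge-disjoint paths.
- (ii) No two differently labeled roots are joined by a path.

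**Theorem 3.** Fix a graph whose vertices are assigned to layers, with any number of roots that meet every component. Let each edge $e$ carry a matrix $M^e\in\mathfrak A$ having no term of length zero. Let $\mathcal I$ be a deterministic set of labelings with prescribed root labels, let $F$ be tame, and put

$$
Y=\sum_{\mathbf i\in\mathcal I}F_{\mathbf i}\prod_eM^e_{\mathbf i(e)} .
$$

Then, uniformly in $\mathcal I$ and the root labels:

- (a) $Y$ is tame.
- (b) If every labeling in $\mathcal I$ has defect at least $d$, then $Y=O_*(n^{-d/2})$.
- (c) Suppose all paths have length one, all labelings in $\mathcal I$ are injective, and the underlying simple graph has cycle rank at least $d$. Then $\mathbb EY^2=O(n^{-d})$.

See Appendix B for the proof. Weight matrices join different layers, so they have no terms of length zero.

### 4.2 Application: Bounding the Hermite Remainder

A Hermite truncation of fixed degree does not approximate a non-polynomial activation to inverse-polynomial accuracy in mean square. It does reach that accuracy inside the expectations that we need.

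**Theorem 4.** Consider an admissible network and a neuron $i\in I_\ell$ with $\ell\ge1$. Suppose its center does not depend on $x$ and satisfies

$$
\xi_i-\mathbb E_xz_i=O_*(n^{-1/4}),\qquad s_i-\operatorname{Var}_xz_i=O_*(n^{-1/4}). \tag{5}
$$

Fix $\psi,\Psi\in\mathcal S$ and $m\ge1$. For neurons $j_1,\dots,j_r\ne i$ in layers at most $\ell$,

$$
\mathbb E_x\big[(\psi-\Pi_{2m}\psi)(z_i)\,\Psi(z_{j_1},\dots,z_{j_r})\big]=O_*(n^{-m/8}).
$$

The proof is in Appendix D. The exponent does not depend on the path lengths in (4). For this reason the estimator needs no information about training.

## 5 Sample-Free Estimator

The estimator has two integer parameters, an accuracy order $K\ge1$ and a treewidth cutoff $w\ge2$. Suppose first that every neuron has a center.

**Elimination.** Work from the highest layer that carries a non-constant function down to layer $0$. At layer $\ell$, apply these steps to each current diagram, whose vertex set we call $V$.

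1. Split the sum according to which vertices of layer $\ell$ have equal labels, and merge those vertices. Their labels are now constrained to be distinct.
2. If $\ell\ge1$, replace each function $\psi$ in this layer by $\Pi_{2m}\psi$, taken at the center of its neuron, where $m\ge8|V|+4K$. If $\ell=0$, replace it by $\mathbb E\psi(Z)$.
3. Remove the distinctness constraint by Möbius inversion. This sums over quotients by partitions $\pi$ of the vertices in this layer, with coefficients $\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!$.
4. If $\ell\ge1$, expand the polynomials into monomials and substitute (1). This attaches new vertices in lower layers.

The result is a linear combination of diagrams whose functions are all constant. The number of terms does not depend on $n$.

**Pruning.** Write each term as $\hom(\Gamma)=\sum_\pi\operatorname{inj}(\Gamma/\pi)$. Then replace $\operatorname{inj}$ by

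$$
\widehat{\operatorname{inj}}(\Gamma)=
\begin{cases}
0,&\mathrm{tw}(\Gamma)>w,\\[2pt]
\hom(\Gamma)-\sum_{\pi\ne\hat0}\widehat{\operatorname{inj}}(\Gamma/\pi),&\mathrm{tw}(\Gamma)\le w,
\end{cases} \tag{6}
$$

where $\hat0$ is the partition into singletons. Only unrestricted sums of treewidth at most $w$ are ever evaluated.

**Centers.** These are computed beforehand, from layer $1$ upward. By (1), the moments $\mathbb E_xz_i$ and $\mathbb E_xz_i^2$ are sums of one-root diagrams whose non-constant functions lie below the layer of $i$. Estimate them with $K=1$ and $w=2$, and call the results $\xi_i$ and $\mu_i$. Fix a smooth $\chi>0$ that is constant on $(-\infty,0]$ and equals the identity on $[1/2,\infty)$. Set

$$
s_i=\theta\,\chi\Big(1+\frac{\mu_i-\xi_i^2}{\theta}\Big),\qquad \theta=n^{-1/4}. \tag{7}
$$

To choose the cutoff, let $w_K$ be the largest treewidth of a graph that becomes a cactus after deleting fewer than $K$ edges. Define $w'_K$ in the same way with "forest" in place of "cactus".

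**Lemma 5.** We have $w_K\le K+1$. As $K\to\infty$, we have $w_K\le(\frac23+o(1))K$ and $w'_K\le(\frac13+o(1))K$.

We can now state the main theorem. The lemma and the theorem are proved in Appendices E and F.

**Theorem 6.** Fix a target with $\rho$ roots. The estimator is deterministic, reads only the weights and biases, and returns all $n^\rho$ entries in $O(n^{w+\rho})$ operations.

- (a) If the network is admissible and $w\ge w_K$, its error is $O_*(n^{-K/2})$.
- (b) If the network is short and $w\ge w'_K$, each entry has mean squared error $O(n^{-K})$.

### 5.1 Implication: Beating Monte Carlo after Training

**Corollary 7.** For every $\nu>0$ there is a constant $c_\nu$, depending only on $\nu$, with the following property. Let the network be trained as in Section 2, fix $a>0$, and let $n^{-a}\le\varepsilon\le1$. Then every target can be estimated with entrywise mean squared error $O(\varepsilon^2)$ in time

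$$
O\big(n^{c_\nu}\varepsilon^{-4/3-\nu}\big).
$$

After maximal update training, time $O(n^{c_\nu}\varepsilon^{-2/3-\nu})$ suffices.

*Proof.* Take $K=\max\{1,\lceil2\log_n(1/\varepsilon)\rceil\}$. It takes finitely many values and satisfies $\varepsilon^{-2}\le n^K\le n\varepsilon^{-2}$. Apply Theorem 2, Lemma 5 and Theorem 6. ∎

For an integrand whose variance is of order one, Monte Carlo needs order $n^K$ forward passes, and so $n^{K+2}$ operations, to reach mean squared error $n^{-K}$. Since $w_K\le K+1$, we match this for outputs and losses at every $K$. For large $K$ our total operation count is smaller than the number of samples alone. It is then also smaller than the cost $O(n^K)$ obtained in [15] for untrained polynomial networks. For those networks and small $K$, the bound of [15] is better than ours.

### 5.2 Application: Sample-Free Training

In sample-free distillation the estimator chooses the weights on which it is run next. The path model is closed under this feedback.

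**Theorem 8.** There is a deterministic estimator $\widehat C$ of $C=\operatorname{Cov}_x(\delta^\ell,h^k)$, of cost $O(n^{w_K+2})$, such that on every admissible network

$$
\widehat C-C=O_*(n^{-K/2})\qquad\text{and}\qquad \widehat C\in\mathfrak A .
$$

Consequently, if (2) is run for a fixed number of steps with $\widehat C_t$ in place of $C_t$, every iterate is admissible. Each $\widehat C_t$ is within $O_*(n^{-K/2})$ of the centered population gradient at the current weights, and Theorem 6(a) applies to every iterate.

The proof is in Appendix G.

## 6 Conclusions and Future Directions

The Gaussian expectations of a smooth wide network can be computed faster than the Monte Carlo rate after any fixed number of training steps, from the final weights alone. Training can make cycles large, but it does not remove the cost of a defect. Graphs of small defect have small treewidth, and this is what makes the computation fast.

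Several cases remain open. Our constants do not allow the number of steps to grow with $n$. Our use of derivatives excludes ReLU and threshold losses. At the larger learning rate in (2) we need batches of size $n^2$, although size $n$ may suffice. Finally, we do not know whether the gap between the exponents $4/3$ and $2/3$ is real.

## Appendix A: Properties of the Hermite Representation

**Proof of Lemma 1.** The $H_k$ are polynomials in $(\zeta,s)$. They satisfy $\partial_\zeta H_k=kH_{k-1}$ and $\mathbb EH_k(\sqrt sZ;s)=\mathbf 1_{k=0}$. Hence $\mathbb E(\Pi_D\psi)^{(k)}(\xi+\sqrt sZ)=a_k$ for $k<D$, which is (a).

Put $\zeta_t=t\zeta+\sqrt{(1-t^2)s}\,Z$. Gaussian integration by parts gives

$$
\frac d{dt}\mathbb E\,r(\zeta_t)=\zeta\,\mathbb E\,r'(\zeta_t)-ts\,\mathbb E\,r''(\zeta_t).
$$

Also $g^{(k)}(\zeta)=\int_0^1t^k\,\mathbb E\,r^{(k+1)}(\zeta_t)\,dt$. Integrating the display over $[0,1]$ therefore gives $r(\zeta)-\mathbb E\,r(\sqrt sZ)=\zeta g-sg'$. Averaging the formula for $g^{(k)}$ over $\zeta\sim N(0,s)$ gives

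$$
\mathbb E\,g^{(k)}(\sqrt sZ)=\tfrac1{k+1}\,\mathbb E\,r^{(k+1)}(\sqrt sZ).
$$

This proves (b). Part (c) follows from $\partial_\xi a_k=a_{k+1}$, $\partial_sa_k=\frac12a_{k+2}$ and the formula for $g^{(k)}$. ∎

We use two further standard facts about $f,g\in\mathcal S$ on $\mathbb R^n$. Let $x'$ be an independent copy of $x$ and let $x_t=tx+\sqrt{1-t^2}\,x'$. The Gaussian covariance identity (see [2]) is

$$
\operatorname{Cov}_x(f,g)=\int_0^1\mathbb E_{x,x'}\langle\nabla f(x_t),\nabla g(x)\rangle\,dt. \tag{8}
$$

The Gaussian Poincaré inequality [13] states that for $p\ge1$, with $C_p$ independent of $n$,

$$
\mathbb E_x|f-\mathbb E_xf|^p\le C_p\,\mathbb E_x|\nabla f|^p. \tag{9}
$$

## Appendix B: Proof of the Bound on Graph Sums

Sums, products and $\mathcal S$-functions of finitely many tame arrays are tame, by the chain rule and Hölder's inequality. Averages over auxiliary variables are tame, by Jensen's inequality. Bounded deterministic arrays are tame.

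**A single product.** Consider a product $P$ of a fixed number of entries of atoms. For each unordered pair $f$ of neurons that occurs, let $a_f\ge1$ be the number of factors on it. The two neurons may coincide. We claim that for tame $F$,

$$
|\mathbb E[FP]|\le C\prod_fn^{-\max(1,\,a_f/2)}. \tag{10}
$$

Suppose $a_f=1$. If the factor is flat, it equals $1/n$. If it is a Gaussian variable $g$, then $g$ occurs nowhere else in $P$. The identity $\mathbb E[gX]=n^{-1}\mathbb E[\partial_gX]$ removes it, contributes $1/n$, and differentiates only $F$. Do this for every pair with $a_f=1$. Each remaining factor is $O_*(n^{-1/2})$, and the resulting derivative of $F$ is $O_*(1)$. Hölder's inequality gives (10).

**Moments of $Y$.** Substitute (4) for each $M^e$ and treat the finitely many terms separately. Each edge becomes a path of atoms. Absorb the coefficients in (4) and the indicator of $\mathcal I$ into $F$.

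Let $p$ be even. Expand $\mathbb EY^p$ over $p$-tuples of labelings of the subdivided graph, and group the tuples by their pattern of equal labels. There are boundedly many patterns. Fix one that occurs with all $p$ labelings in $\mathcal I$.

Let $U$ be the graph whose vertices are the labels used and whose edges are the pairs $f$ used. Let $R$ be the set of root labels. Every component of $U$ meets $R$. So $U$ has a spanning forest $T$ with exactly one element of $R$ in each tree, and $|T|=|V(U)|-|R|$ edges. At most $n^{|T|}$ tuples have the given pattern. By (10) they contribute at most $Cn^{-\lambda}$, where

$$
2\lambda=\sum_{f\in T}(a_f-2)_++\sum_{f\notin T}\max(2,a_f). \tag{11}
$$

**Part (b).** Mark all factors on pairs outside $T$. On each pair $f\in T$, mark $(a_f-2)_+$ factors. At most $2\lambda$ factors are marked. In each of the $p$ copies of the original graph, delete every edge whose path of atoms contains a marked factor. At most $2\lambda$ edges are deleted in total.

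The surviving edges trace walks in $T$. Together these walks use each edge of $T$ at most twice.

Suppose two differently labeled vertices of one copy are still connected. Their labels lie in one tree, and some edge of that tree separates them. Three edge-disjoint surviving paths would use that edge three times, which is impossible. So condition (i) of Definition 4 holds. Different root labels lie in different trees, so (ii) holds as well.

Each copy has therefore lost at least $d$ edges, and $2\lambda\ge pd$. This gives $\mathbb EY^p\le C_pn^{-pd/2}$.

**Part (a).** Since $\lambda\ge0$, we have $Y=O_*(1)$. A derivative with respect to a Gaussian entry falls either on $F$, which stays tame, or on an atom. In the second case it removes that edge and prescribes the labels of both endpoints. Declare those endpoints to be roots. Every component still contains a root. Thus each derivative of $Y$ is a sum of boundedly many expressions of the same form, and is $O_*(1)$.

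**Part (c).** Take $p=2$. The first labeling embeds the underlying simple graph in $U$. At least $d$ pairs therefore lie outside the forest $T$, and (11) gives $\lambda\ge d$. ∎

## Appendix C: Proof of the Path Model

The class $\mathfrak A$ is closed under sums, transposes and products, the last by concatenating paths. It is closed under auxiliary averages, because these act only on the coefficient $F$ in (4). By Theorem 3(a), a matrix in $\mathfrak A$ maps tame vectors to tame vectors. We prove Theorem 2 by induction on the step.

**Base case.** The matrix $cG+F/n$ is a sum of two path matrices of length one, and the initial biases are tame.

**Data gradients.** Suppose the current network is admissible. An example $(x,y)\sim P_t$ is tame, since it is $O_*(1)$ and independent of $\mathbf G$. The forward recursion (1) and the backward recursion

$$
\delta^L=\partial_1\phi(z^L,y),\qquad \delta^k=\sigma_k'(z^k)\odot\sum_{\ell>k}(W^{\ell k})^\top\delta^\ell
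$$

show that all $z^k,h^k,\delta^k$ are tame. Hence $A_t$ and $\Phi_t(A_0,\dots,A_t)$ are tame. Thus $\Phi_t/n$ is a path matrix of length one with a flat atom. The same reasoning applies to Gaussian inputs, and shows that the new biases are tame.

**Population gradients.** Call a vector $u(x)$ *regular* if it is tame for Gaussian $x$ and its Jacobian $\nabla u$ lies in $\mathfrak A$. The input $x$ is regular. So is every tame vector that does not depend on $x$.

Regularity is preserved by multiplication by a weight matrix or its transpose. It is also preserved by entrywise $\mathcal S$-functions of several vectors on one layer, because the chain rule multiplies their Jacobians by tame diagonal matrices. Hence $h^k$ and $\delta^\ell$ are regular. By (8),

$$
\operatorname{Cov}_x(\delta^\ell,h^k)=\int_0^1\mathbb E_{x,x'}\big[\nabla\delta^\ell(x_r)\,\nabla h^k(x)^\top\big]\,dr\ \in\ \mathfrak A .
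$$

**Fresh batches.** Let $u(x)$ be tame and let $x^{(1)},\dots,x^{(N)}$ be fresh Gaussian inputs. Consider $N^{-1/2}\sum_a\big(u(x^{(a)})-\mathbb E_xu\big)$. Each of its derivatives in $\mathbf G$ is a normalized sum of centered variables that are independent given all other randomness. The Marcinkiewicz–Zygmund inequality shows that each derivative is $O_*(1)$.

Apply this to $\delta_i$, $h_j$ and $\delta_ih_j$. The empirical covariance then equals $C_t+N^{-1/2}F$ with $F$ tame. For $N\ge n^2$ the second term is a path matrix with a flat atom.

All terms of (2) therefore lie in $\mathfrak A$. Only the terms $C_{t'}$ can introduce paths of length greater than one. ∎

## Appendix D: Proof of the Hermite Remainder Bound

As in Appendix C, the pre-activations of an admissible network are tame. Define

$$
V(x)=\int_0^1\mathbb E_{x'}(\nabla z_i)(x_t)\,dt,\qquad \mathcal D=\langle V,\nabla\rangle,\qquad \beta=\mathbb E_xz_i-\xi_i,\qquad \gamma=\mathcal Dz_i-s_i .
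$$

### D.1 Bounds on Iterated Derivatives

We first prove

$$
\beta,\gamma=O_*(n^{-1/8}),\qquad \mathcal D^az_j=O_*(n^{-a/8})\ \ (a\ge1),\qquad \mathcal D^az_i=O_*(n^{-a/8})\ \ (a\ge2), \tag{12}
$$

where $j\ne i$ lies in a layer at most $\ell$.

Call a labeled graph a *$q$-bundle* if it has a root $o$ of degree $q$, no other vertex shares the label of $o$, and removing $o$ leaves a connected graph.

**A $q$-bundle has defect at least $q/2-1$.** Suppose that deleting $d_1$ edges at $o$ and $d_2$ other edges achieves (i). The graph without $o$ then has at most $d_2+1$ components. Suppose one of them keeps three edges to $o$. Take a spanning tree of that component and the median, in this tree, of the three endpoints. The median is joined to $o$ by three edge-disjoint paths, contradicting (i). Hence $q-d_1\le2(d_2+1)$, which proves the claim.

**The operator $\mathcal D$ raises the degree by one.** Consider a graph sum over a $q$-bundle in which $o$ is labeled $i$ and all non-root vertices lie below layer $\ell$. Suppose its edges carry weight matrices. Suppose its coefficient is an auxiliary average of a product of bounded scalars and $\mathcal S$-functions of pre-activations. These pre-activations belong to vertices other than $o$, and are evaluated at $x$ or at points of the form $x_t$. Such a coefficient is tame, because every evaluation point is standard Gaussian.

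By the chain rule, $\partial/\partial x_k$ selects a vertex other than $o$ and attaches a descending path from it to an input vertex labeled $k$. The path has length zero if the selected vertex is an input. Similarly, $V_k$ is a sum over descending paths from $o$ to an input vertex labeled $k$. Summing over $k$ joins the two paths.

This adds one edge at $o$ and keeps the rest of the graph connected. All new vertices lie below layer $\ell$, so none can have label $i$. Thus $\mathcal D$ produces finitely many sums of the same form over $(q+1)$-bundles.

**The case $j\ne i$.** Represent $z_j$ by a root labeled $j$, together with an isolated root $o$. Then $\mathcal D^az_j$ is a sum over $a$-bundles in which two differently labeled roots are connected. Their defect is at least $\max(1,a/2-1)\ge a/4$. Theorem 3(b) gives the stated bound.

**The case of $z_i$.** By (1), $z_i-b_i$ is a sum over $1$-bundles. Hence $\mathcal D^az_i$ is a sum over $(a+1)$-bundles. For $a\ge2$ their defect is at least $(a-1)/2\ge a/4$, and Theorem 3(b) applies again.

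**The cases of $\beta$ and $\gamma$.** The quantity $|\nabla\mathcal Dz_i|^2$ joins two $2$-bundles through a common input vertex. After identifying their roots it is a sum over $4$-bundles, so it is $O_*(n^{-1/2})$. By (8), $\mathbb E_x\mathcal Dz_i=\operatorname{Var}_xz_i$. Inequality (9) therefore gives $\mathcal Dz_i-\operatorname{Var}_xz_i=O_*(n^{-1/4})$. Together with (5), this completes (12).

### D.2 Iterating the Lowering Operator

Put $\zeta=z_i-\xi_i$. By (8), any $X\in\mathcal S$ satisfies $\mathbb E_x[\zeta X]=\mathbb E_x[\beta X+\mathcal DX]$. Let $r$ have order $D\ge2$ and let $g=\Lambda r$. Using Lemma 1(b) and $X=g(\zeta)F$, we get

$$
\mathbb E_x[r(\zeta)F]=\mathbb E_x\big[g(\zeta)(\beta F+\mathcal DF)\big]+\mathbb E_x\big[g'(\zeta)\,\gamma F\big]. \tag{13}
$$

Start with the remainder of order $2m$ and $F=\Psi(z_{j_1},\dots,z_{j_r})$. Each use of (13) lowers the order by at most two, so we may apply it $m$ times. This gives $3^m$ terms of the form

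$$
\mathbb E_x\big[\tilde r(\zeta)\,T_m\cdots T_1F\big].
$$

Here $\tilde r(\zeta)=O_*(1)$ by Lemma 1(c). Each $T_k$ is $\mathcal D$, multiplication by $\beta$, or multiplication by $\gamma$.

Give $\beta$ and $\gamma$ weight one, and give each $\mathcal D^az$ in (12) weight $a$. Note that $\mathcal D\beta=0$ and $\mathcal D\gamma=\mathcal D^2z_i$. By the product rule, $T_m\cdots T_1F$ is a sum of boundedly many products. Each consists of a derivative of $\Psi$, which is $O_*(1)$, and factors from (12) of total weight $m$. The inequalities of Hölder and Jensen now give $O_*(n^{-m/8})$. ∎

## Appendix E: Proof of the Treewidth Bounds

A cactus has treewidth at most two, and adding an edge raises treewidth by at most one. Hence $w_K\le K+1$.

For the asymptotic bounds we use the theorem of Fomin and Høie [7]. For every $\nu>0$ there is $C_\nu$ such that each graph with $N$ vertices and maximum degree at most three has pathwidth at most $(1/6+\nu)N+C_\nu$.

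Let $\Gamma$ consist of a cactus and at most $d$ extra edges. We may assume $\mathrm{tw}(\Gamma)\ge3$.

**Reduction to a cubic graph.** Let $v$ have degree at least four. If $v$ lies on a cycle of the cactus, select the two edges of that cycle at $v$. Otherwise select any two edges at $v$. Move the selected edges to a new vertex $v'$ and add $vv'$ to the cactus, in which it is a bridge. Contracting $vv'$ recovers the previous graph, so the treewidth does not decrease. Repeat until all degrees are at most three.

Next, repeatedly delete duplicate edges, delete vertices of degree at most one, and suppress vertices of degree two. When suppressing a vertex, call the new edge extra if either old edge was extra. These operations preserve any treewidth that is at least three.

We reach a simple cubic graph $\Gamma_0$ with $\mathrm{tw}(\Gamma_0)\ge\mathrm{tw}(\Gamma)$. It consists of a cactus and at most $d$ extra edges. If the original cactus was a forest, so is the new one.

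**Opening the cycles.** The cycles of the cactus are edge-disjoint, so in a cubic graph they are vertex-disjoint. Delete one edge from each to obtain $\Gamma_1$. Whenever a deleted edge crosses a cut, another edge of its cycle does too. Hence $\mathrm{cw}(\Gamma_0)\le2\,\mathrm{cw}(\Gamma_1)$. In the forest case $\Gamma_1=\Gamma_0$.

All degrees in $\Gamma_1$ are two or three, and $\Gamma_1$ is a forest with at most $d$ extra edges. Its number of vertices of degree three is therefore $2(|E|-|V|)\le2d$. Apart from components that are cycles, which have cutwidth two, it is a subdivision of a cubic multigraph $\Gamma_2$, possibly with loops. Since $\Gamma_2$ has at most $2d$ vertices, [7] gives

$$
\mathrm{pw}(\Gamma_2)\le(1/3+2\nu)d+C_\nu .
$$

**From pathwidth to cutwidth.** We show that $\mathrm{cw}(\Gamma_1)\le\mathrm{pw}(\Gamma_2)+O(1)$, a relation of a kind familiar from [10].

Assign each edge of $\Gamma_2$ to a bag containing its endpoints in an optimal path decomposition. Order the edges by their bags, breaking ties arbitrarily. Place each vertex of degree three at the position of the middle one of its three edge ends. Place the subdivision vertices of each edge, in path order, at the position of that edge.

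Consider a gap between consecutive positions. An edge of $\Gamma_1$ crossing it belongs to some edge $e$ of $\Gamma_2$, and has an endpoint $v$ of degree three on the side opposite to the position of $e$. Charge it to $v$.

At least two edge ends of $v$ lie on the side where $v$ is placed, so $v$ is charged at most once. A charged vertex has edge ends on both sides of the gap, so it belongs to the bag of the edge just before the gap. Hence at most $\mathrm{pw}(\Gamma_2)+1$ edges cross the gap. A single position holds one path and at most two vertices of degree three, so a cut inside a position has only $O(1)$ further edges.

Altogether $\mathrm{tw}(\Gamma)\le\mathrm{cw}(\Gamma_0)\le(2/3+4\nu)d+O_\nu(1)$. In the forest case the bound is $(1/3+2\nu)d+O_\nu(1)$. ∎

## Appendix F: Proof of the Main Theorem

Suppose that layers $1,\dots,\ell$ have tame centers satisfying (5). This is vacuous for $\ell=0$. We first prove the error bounds for every diagram with tame vectors $c_v$ whose non-constant functions lie in layers at most $\ell$. We then verify the hypothesis for layer $\ell+1$.

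**Elimination error.** Steps 1, 3 and 4 are identities, and they keep a root in every component. By Lemma 1(c), the coefficients introduced in Step 2 are tame, so all vectors $c_v$ remain tame.

In Step 2 at a positive layer, replace the functions one at a time. The labels in that layer are distinct. All other non-constant functions therefore belong to different neurons, in the same layer or below. After extracting the factors that do not depend on $x$, Theorem 4 bounds the error for each labeling by $O_*(n^{-m/8})$. There are at most $n^{|V|}$ labelings, so the total is

$$
O_*(n^{|V|-m/8})=O_*(n^{-K/2}).
$$

At layer $0$, Step 2 is exact because distinct input coordinates are independent. The number of replacements does not depend on $n$.

**Pruning error.** Both $\operatorname{inj}$ and, when $\mathrm{tw}(\Gamma)\le w$, $\widehat{\operatorname{inj}}$ satisfy the recursion in the second line of (6). By induction on the number of vertices, their difference is a fixed linear combination of terms $\operatorname{inj}(\Gamma')$ with $\mathrm{tw}(\Gamma')>w$.

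If two distinct cycles share an edge, their union contains two vertices joined by three edge-disjoint paths. An injectively labeled graph satisfying (i) is therefore a cactus. If $w\ge w_K$, it follows that every injective labeling of $\Gamma'$ has defect at least $K$. Theorem 3(b) gives $\operatorname{inj}(\Gamma')=O_*(n^{-K/2})$, which proves (a).

If $w\ge w'_K$, the simple graph underlying $\Gamma'$ has cycle rank at least $K$. For a short network, Theorem 3(c) then proves (b). In both cases the output is tame by Theorem 3(a).

**Centers of the next layer.** Since $w_1=2$, what we have proved applies to the estimates $\xi_i$ and $\mu_i$ in layer $\ell+1$. Both are tame and have error $O_*(n^{-1/2})$. Thus $\hat s_i=\mu_i-\xi_i^2$ is tame, and $\hat s_i-\operatorname{Var}_xz_i=O_*(n^{-1/2})$.

By Markov's inequality, the event $\hat s_i\le-\theta/2$ has probability $O(n^{-p/4})$ for every $p$. Off this event, (7) gives $s_i=\hat s_i+\theta$, and the derivatives of $s_i$ and $\hat s_i$ agree. On this event, $s_i=O(\theta)$, and each derivative of $s_i$ of order $r$ is bounded by $n^{r/4}$ times a polynomial in derivatives of $\hat s_i$. Hölder's inequality shows that $s_i$ is tame and satisfies (5). This completes the induction.

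**Running time.** The list of diagrams does not depend on $n$, and each vector $c_v$ takes $O(n)$ operations to form. Variable elimination evaluates a sum of products over a graph of treewidth at most $w$ in $O(n^{w+1})$ operations [6]. Eliminating toward a bag that contains the first root gives all its $n$ values at that cost. A second root can be added to every bag, at the cost of one more factor $n$. The centers cost $O(n^3)$. Since $w\ge2$, the total is $O(n^{w+\rho})$. ∎

## Appendix G: Proof of the Sample-Free Training Guarantee

By backpropagation, $\mathbb E_x\delta_i$ is a finite sum of connected one-root diagrams. Let $\Gamma_1$ be one of them, and let $\Gamma_2$ be the one-vertex diagram for $\mathbb E_xh_j$. The corresponding part of $C$ is

$$
\hom(\Gamma_1\sqcup\Gamma_2)-\hom(\Gamma_1)\hom(\Gamma_2). \tag{14}
$$

Run elimination on all three diagrams, starting at layer $L$. At each layer use a common value of $m$ that is large enough for all of them.

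A term arising from $\Gamma_1\sqcup\Gamma_2$ remains disconnected exactly when no partition in Steps 1 and 3 ever has a block meeting both parts. The Möbius coefficients are products over blocks, and Steps 2 and 4 act on each vertex separately. The disconnected terms therefore sum to exactly the product of the expansions of $\Gamma_1$ and $\Gamma_2$.

By Appendix F, each of the three expansions has error $O_*(n^{-K/2})$, and each is $O_*(1)$. Hence the connected terms sum to (14) up to $O_*(n^{-K/2})$. Define $\widehat C$ by pruning these connected terms with $w=w_K$ and summing over $\Gamma_1$. Appendix F gives the stated accuracy and cost.

Quotients of connected graphs are connected. So $\widehat C$ is a fixed linear combination of sums $\hom(\Gamma')$, where $\Gamma'$ is connected, has constant functions and tame vectors, and has two roots in different layers.

Choose a simple path between the roots of $\Gamma'$. Remove its edges and regard all its vertices as roots. By Theorem 3(a), the sum over the other vertices is a tame array indexed by the labels on the path. Restore the path edges and substitute (4) for their weights. This shows that $\hom(\Gamma')\in\mathfrak A$, and so $\widehat C\in\mathfrak A$.

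The induction of Appendix C now applies with $\widehat C_t$ in place of $C_t$. Every iterate is admissible, and the accuracy bound holds at each of them. ∎
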